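# A short convergence proof for Jacobian smoothing Brown's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krejić, Lužanin and Rapajić showed that Jacobian smoothing Brown's method for a continuously differentiable nonlinear complementarity problem (NCP) is locally r-superlinearly convergent at a strictly complementary solution with nonsingular Fischer-Burmeister Jacobian. The equations are ordered by partial pivoting, and the smoothing parameters are small and tend to zero. We give a short proof under the same assumptions and obtain q-superlinear convergence. After rescaling around the solution, one step of the method tends to Gaussian elimination for a linear system, which is exact. The hybrid Brown-Newton method is covered as well, with an additional condition on the smoothing parameters at degenerate solutions.

**Key words.** Brown's method, complementarity, Jacobian smoothing, rescaling

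**AMS subject classifications.** 65H10; 90C33

## 1 Introduction

An NCP can be written as a system of nonsmooth equations by means of the Fischer-Burmeister function, see Fischer [1]. Kanzow [2] introduced a smooth approximation of this function. Jacobian smoothing methods take their residuals from the nonsmooth system and their derivatives from the approximation, see Chen [3] and Kanzow and Pieper [4].

The method of Brown [5] linearizes the equations of a smooth system one at a time and uses each of them to eliminate one unknown. Its local convergence, and that of wider families of methods, was studied by Brent [6], Gay [7], Martínez [8] and Abaffy et al [9]. Galántai and Spedicato [10] give a survey. The usual proofs either differentiate the iteration function or bound the intermediate points and pivots stage by stage.

Krejić, Lužanin and Rapajić [11] combined the two ideas in Jacobian smoothing Brown's method (JSB). Their main result, [11, Theorem 1], is its local r-superlinear convergence at a strictly complementary solution with nonsingular Jacobian. The proof uses generalized Jacobians, bounds for triangular factors, two systems of componentwise inequalities, and a majorant built from elementary symmetric polynomials.

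We prove this theorem, with the same assumptions and pivoting convention, from three observations. A Brown step commutes with rescaling around the solution. It depends continuously on its data as long as no pivot vanishes. It solves a linear system exactly. Together these give a q-superlinear rate, with no estimate of the intermediate quantities and no differentiation of the iteration function. Exactness on linear systems is classical, see for example Milaszewicz [12], and rescaling followed by compactness is a standard device in analysis. We do not know of an earlier use of this device for Brown's method. No lemma of [11] and no earlier convergence theorem is used.

Section 2 fixes the notation and deals with the order of the equations. Section 3 contains the algorithm and the proof. The hybrid method of [11] is treated in Section 4. Two examples concerning the hypotheses are given in Section 5.

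## 2 Preliminaries

We use the Euclidean norm. The unit coordinate vectors are $e^1,\dots,e^n$, and $M_i$ is the $i$-th row of a matrix $M$. A sequence $x^k\to x^*$ converges *q-superlinearly* if, for every $\eta>0$, we have $\|x^{k+1}-x^*\|\le\eta\|x^k-x^*\|$ for all large $k$. This implies r-superlinear convergence.

Let $F:R^n\to R^n$ be continuously differentiable. The NCP asks for $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0.$$

For $\mu\ge0$ define $\Phi_\mu:R^n\to R^n$ by

$$(\Phi_\mu)_i(x)=r_i-x_i-F_i(x),\qquad r_i=\sqrt{x_i^2+F_i(x)^2+2\mu},$$

and put $\Phi=\Phi_0$. The solutions of the NCP are the zeros of $\Phi$. Where $r_i>0$, the $i$-th component of $\Phi_\mu$ has the derivative

$$\Big(\frac{x_i}{r_i}-1\Big)(e^i)^\top+\Big(\frac{F_i(x)}{r_i}-1\Big)F_i'(x).\tag{1}$$

A solution $x^*$ is *strictly complementary* if $x_i^*+F_i(x^*)>0$ for all $i$, and *degenerate* otherwise. In the first case every $r_i$ is positive at $(x,\mu)=(x^*,0)$, so (1) is continuous near that point. With $J=\Phi'(x^*)$ we therefore have

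$$\Phi(x^*+h)=Jh+o(\|h\|),\qquad \Phi_\mu'(x)\to J\quad\text{as }(x,\mu)\to(x^*,0).\tag{2}$$

These are the only properties of $\Phi$ and $\Phi_\mu$ needed for the main theorem.

Gaussian elimination with partial pivoting factors a nonsingular matrix $M$ as $PM=LU$. Here $P$ is a permutation matrix, $U$ is upper triangular, and $L$ is unit lower triangular with entries in $[-1,1]$.

**Definition 1** *A permutation matrix $P$ is admissible if all leading principal minors of $PJ$ are nonzero.*

**Lemma 1** *If $J$ is nonsingular, then partial pivoting on any matrix sufficiently close to $J$ yields an admissible permutation.*

**Proof.** Otherwise a single inadmissible $P$ occurs in factorizations $PM^\nu=L^\nu U^\nu$ with $M^\nu\to J$. Along a subsequence $L^\nu\to L$, so $U^\nu\to U=L^{-1}PJ$, which is upper triangular and nonsingular. The leading principal minors of $PJ=LU$ equal those of $U$, so none is zero. This is a contradiction. $\square$

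## 3 The algorithm and convergence result

We describe a Brown step for an arbitrary residual map $f:R^n\to R^n$ and a map $A:R^n\to R^{n,n}$ which stands in for its Jacobian.

**Definition 2** *Given $x\in R^n$, put $y^1=x$ and $p^{1,j}=e^j$ for $j=1,\dots,n$. At stage $i=1,\dots,n$ compute*

$$\begin{aligned}
u_{ij}&=A_i(y^i)\,p^{i,j}, && j\ge i,\\
y^{i+1}&=y^i-\frac{f_i(y^i)}{u_{ii}}\,p^{i,i},\\
p^{i+1,j}&=p^{i,j}-\frac{u_{ij}}{u_{ii}}\,p^{i,i}, && j>i.
\end{aligned}\tag{3}$$

*If no pivot $u_{ii}$ is zero, the Brown step is defined, and its result is $B(x;f,A)=y^{n+1}$.*

This is the known implicit LU form of Brown's method, see [10] and Bodon et al [13].

**Algorithm 1: Jacobian smoothing Brown's method (JSB)**

**S0:** Choose $x^0\in R^n$ and positive numbers $\mu_0,\mu_1,\dots$. Put $k:=0$.

**S1:** Obtain $P_k$ by partial pivoting on $\Phi'_{\mu_k}(x^k)$, or keep $P_k=P_{k-1}$ if $k\ge1$. Compute

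$$x^{k+1}=B(x^k;P_k\Phi,P_k\Phi'_{\mu_k}).$$

**S2:** Increase $k$ by one and go to S1.

In [11] the permutation from partial pivoting is assumed to have been applied and is left out of the notation. We keep it visible, and allow it to be either fixed or recomputed. Example 1 below shows that the ordering matters.

Let us check that S1 is the step of [11]. Write $x=x^k$, $f=P_k\Phi$, $g=P_k\Phi_{\mu_k}$ and $A=g'$. In [11], stage $i$ starts with the first $i-1$ unknowns expressed as affine functions $s_1,\dots,s_{i-1}$ of the remaining unknowns $v_i,\dots,v_n$. We claim that

$$(s_1,\dots,s_{i-1},v_i,\dots,v_n)^\top=y^i+\sum_{j\ge i}(v_j-x_j)\,p^{i,j}.\tag{4}$$

This is clear for $i=1$. The reduced functions of [11] are obtained by inserting (4) into $f_i$ and $g_i$. At $v_j=x_j$, $j\ge i$, the first has the value $f_i(y^i)$, and the second has the partial derivatives $u_{ij}$. The elimination formula [11, (9)] therefore replaces $v_i$ by

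$$s_i=x_i-\frac1{u_{ii}}\Big[f_i(y^i)+\sum_{j>i}u_{ij}(v_j-x_j)\Big].$$

Substituting this in (4) gives (4) for $i+1$. After stage $n$, (4) says that back substitution returns $y^{n+1}$. So the two descriptions have the same pivots and the same result.

We begin with the linear case.

**Lemma 2** *Let all leading principal minors of $M$ be nonzero, and let $f(w)=Mw$, $A(w)=M$. Then $B(z;f,A)$ is defined and equal to $0$ for every $z\in R^n$.*

**Proof.** Suppose that stage $i$ has been reached and that

$$M_l\,y^i=0,\qquad M_l\,p^{i,j}=0\qquad\text{for all } l<i,\ j\ge i.\tag{5}$$

For $i=1$ this is vacuous. By (3), $p^{i,j}$ is $e^j$ plus a combination of $e^1,\dots,e^{i-1}$. If $u_{ii}=M_i\,p^{i,i}$ were zero, the first $i$ entries of $p^{i,i}$ would form a nonzero null vector of the leading $i\times i$ block of $M$. Hence $u_{ii}\ne0$.

Subtracting multiples of $p^{i,i}$ preserves the equations (5) for $l<i$, and the multiples in (3) make them hold for $l=i$. Thus (5) holds for $i+1$. In the end $My^{n+1}=0$, so $y^{n+1}=0$. $\square$

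Rescaling reduces the nonlinear case to the linear one.

**Lemma 3** *Let $x^*$ be a strictly complementary solution with $J$ nonsingular. For every $\eta>0$ there is $\delta>0$ with the following property. If $\|x-x^*\|\le\delta$, $0<\mu\le\delta$ and $P$ is admissible, then $x^+=B(x;P\Phi,P\Phi'_\mu)$ is defined and*

$$\|x^+-x^*\|\le\eta\,\|x-x^*\|.\tag{6}$$

**Proof.** Suppose not. Then there is a sequence of triples $(x,\mu,P)$, with $(x,\mu)\to(x^*,0)$ and $P$ admissible, for each of which $x^+$ is undefined or violates (6). We omit the sequence index. Write $x=x^*+tz$ with $t=\|x-x^*\|$ and $\|z\|=1$. After passing to a subsequence, $P$ is constant and $z\to\hat z$. Put $M=PJ$ and

$$f(w)=\frac1t\,P\Phi(x^*+tw),\qquad A(w)=P\Phi'_\mu(x^*+tw),$$

with $f(w)=Mw$ if $t=0$.

We have $P\Phi(x^*+tw)=tf(w)$. So replacing each $y^i$ by $x^*+ty^i$, and keeping $u_{ij}$ and $p^{i,j}$, turns the recursion (3) for $B(z;f,A)$ into the recursion for $x^+$. Whenever $B(z;f,A)$ is defined, therefore, so is $x^+$, and

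$$x^+-x^*=t\,B(z;f,A).\tag{7}$$

Moreover, (2) shows that along our sequence

$$w\to\hat w\quad\text{implies}\quad f(w)\to M\hat w,\quad A(w)\to M.\tag{8}$$

Compare the recursion for $B(z;f,A)$ with the linear recursion of Lemma 2 started at $\hat z$, whose quantities we mark with a hat. Suppose that $y^i\to\hat y^i$ and $p^{i,j}\to\hat p^{i,j}$, as is the case for $i=1$. Then (8) gives $f_i(y^i)\to M_i\hat y^i$ and $u_{ij}\to\hat u_{ij}$. Since $\hat u_{ii}\ne0$, stage $i$ is eventually defined, and (3) gives $y^{i+1}\to\hat y^{i+1}$ and $p^{i+1,j}\to\hat p^{i+1,j}$.

After $n$ stages we obtain $B(z;f,A)\to\hat y^{n+1}=0$. By (7), $x^+$ is eventually defined and satisfies (6), a contradiction. $\square$

The main theorem now follows.

**Theorem 1** *Let $F$ be continuously differentiable, and let $x^*$ be a strictly complementary solution of the NCP with $\Phi'(x^*)$ nonsingular. There are $\varepsilon,\bar\mu>0$ such that, if $\|x^0-x^*\|\le\varepsilon$, $0<\mu_k\le\bar\mu$ and $\mu_k\to0$, then Algorithm 1 is well defined and $x^k\to x^*$ q-superlinearly, and hence r-superlinearly. The same holds if the $P_k$ are arbitrary admissible permutations.*

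**Proof.** Take $\delta$ from Lemma 3 for $\eta=1/2$. By (2) and Lemma 1 we may decrease $\delta$ so that $\Phi'_\mu(x)$ is nonsingular, and partial pivoting on it yields an admissible permutation, whenever $\|x-x^*\|\le\delta$ and $0<\mu\le\delta$. Put $\varepsilon=\bar\mu=\delta$.

By induction every step is defined and $\|x^k-x^*\|\le2^{-k}\varepsilon$. Thus $(x^k,\mu_k)\to(x^*,0)$. For any $\eta>0$, Lemma 3 now gives $\|x^{k+1}-x^*\|\le\eta\|x^k-x^*\|$ for all large $k$. $\square$

This contains [11, Theorem 1]. The assumption made there that $x^*$ is a fixed point of the iteration function is not needed.

## 4 Hybrid method

Since (6) concerns a single step, Brown steps can be mixed freely with other steps that satisfy it. Let $W$ contain all points where $\Phi$ is not differentiable, let $\gamma>0$, and put $W_\gamma=\{x:\operatorname{dist}(x,W)\le\gamma\}$. The second method of [11] is the following.

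**Algorithm 2: Hybrid Brown-Newton method**

**S0:** Choose $x^0\in R^n$. Put $k:=0$.

**S1:** Choose $\mu_k>0$. If $k=0$, or if the segment from $x^{k-1}$ to $x^k$ meets $W_\gamma$, take the Newton step $x^{k+1}=x^k-\Phi'_{\mu_k}(x^k)^{-1}\Phi(x^k)$. Otherwise take the step of Algorithm 1, with $P_k$ obtained by partial pivoting.

**S2:** Increase $k$ by one and go to S1.

Let $\partial_C\Phi(x)$ be the set of matrices whose $i$-th row lies in the Clarke generalized gradient of $\Phi_i$ at $x$, for every $i$. In this section only, we use three standard facts, see Clarke [14] for the first and [4] for the other two.

(a) The map $\partial_C\Phi$ is upper semicontinuous and has nonempty compact values.

(b) As $x\to x^*$, we have $\Phi(x)-\Phi(x^*)-V(x-x^*)=o(\|x-x^*\|)$, uniformly in $V\in\partial_C\Phi(x)$.

(c) For fixed $x$, the distance $d(x,\mu)=\operatorname{dist}(\Phi'_\mu(x),\partial_C\Phi(x))$ tends to zero as $\mu\to0$.

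**Theorem 2** *Let $x^*$ be a solution of the NCP at which every matrix in $\partial_C\Phi(x^*)$ is nonsingular. There are $\varepsilon,\bar\delta>0$ with the following property. Let $\|x^0-x^*\|\le\varepsilon$ and $0<\mu_k\le\delta_k\le\bar\delta$, where $\delta_k\to0$. If $x^*$ is degenerate, let $\mu_k$ also be chosen so that*

$$d(x^k,\mu_k)\le\delta_k.\tag{9}$$

*Then Algorithm 2 is well defined and $x^k\to x^*$ q-superlinearly.*

By (c), condition (9) can always be met. It is absent from the statement of [11, Theorem 2], but follows from the choice of $\mu_k$ made in the proof, [11, (41)]. Example 2 shows that it cannot be omitted.

**Proof.** A Newton step with nonsingular $H=\Phi'_\mu(x)$ satisfies the usual identity

$$x^+-x^*=H^{-1}\big[H(x-x^*)-\Phi(x)\big].\tag{10}$$

Suppose that $x^*$ is strictly complementary. Then $\partial_C\Phi(x^*)=\{J\}$. By (2) and (10), Newton steps also satisfy the conclusion of Lemma 3. The proof of Theorem 1 therefore applies, whichever steps are taken.

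Suppose instead that $x_i^*=F_i(x^*)=0$ for some $i$. With $c=\partial F_i(x^*)/\partial x_i$ we have

$$\Phi_i(x^*+he^i)=|h|\sqrt{1+c^2}-(1+c)h+o(|h|),$$

so $x^*\in W$. Hence only Newton steps are taken within distance $\gamma$ of $x^*$. As $x\to x^*$ and $d(x,\mu)\to0$, fact (a) shows that $H$ approaches a compact set of nonsingular matrices, so $H^{-1}$ exists and stays bounded. By (b), the bracket in (10) is $o(\|x-x^*\|)$. Thus (6) holds for any given $\eta$ once $\|x-x^*\|$ and $d(x,\mu)$ are small enough. We take $\varepsilon\le\gamma$, use (9), and conclude as in Theorem 1. $\square$

## 5 Examples

**Example 1.** Theorem 1 fails if the equations are left in an arbitrary order. Let

$$F(x)=(x_2-1,\ x_1^2-x_1)^\top,\qquad x^*=(1,1)^\top,\qquad J=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

The solution is strictly complementary and $J$ is nonsingular, but the identity is not admissible. For $\mu>0$ the upper left entry of $\Phi'_\mu(x)$ is $x_1/r_1-1<0$, so this matrix does have an $LU$ factorization without row exchanges.

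Take $P_k=I$ for all $k$. For $h>0$ put $c=\sqrt{1+h^2}$, $x^0=(1,1+h)^\top$ and $\mu_0=hc+h^2/2$. Then $r_1=c+h=1/(c-h)$, and

$$u_{11}=c-h-1=\Phi_1(x^0).$$

Hence $y^2=(0,1+h)^\top$, which is another solution of the NCP. All later residuals vanish, so the method either breaks down or stays at this point. Yet $(x^0,\mu_0)\to(x^*,0)$ as $h\to0$.

**Example 2.** Theorem 2 fails without (9). Let $n=1$, $F(x)=x$, $x^*=0$ and $W=\{0\}$. The set $\partial_C\Phi(0)=[-2-\sqrt2,\,-2+\sqrt2]$ does not contain zero. The additional Lipschitz assumption [11, (38)] holds too, because $|\Phi''_\mu(x)|\le\sqrt2/|x|$.

Brown and Newton steps coincide here, and for $x^k>0$ they give

$$\frac{x^{k+1}}{x^k}=\frac{1-\theta_k}{\sqrt2-\theta_k}\in\Big(0,\frac1{\sqrt2}\Big),\qquad \theta_k=\frac{x^k}{\sqrt{(x^k)^2+\mu_k}}.$$

Take any $x^0>0$ and $\mu_0>0$, and let $\mu_k=\mu_0/(k+1)$. Since $0<x^k\le2^{-k/2}x^0$, we have $\theta_k\to0$, and so $x^{k+1}/x^k\to1/\sqrt2$. The convergence is linear and not r-superlinear.
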